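# SHARING ENVIRONMENT RANDOMNESS OPTIMALLY: WHEN THE REMAINING REWARD VARIANCE IS POLICY IMPROVEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents trained by group comparisons can be given common environment randomness so that luck cancels between rollouts. How much cancels depends on the harness, and existing analyses take the harness as given. We solve the optimization over all harnesses, for every finite-horizon environment with finitely many actions and responses and every history-dependent policy. One backward recursion yields the **rank harness**, which shares a single uniform number, preserves every trajectory marginal, and exactly minimizes within-group reward variance. For binary rewards we prove a duality with policy improvement. The best success rate among policies with likelihood ratio at most $k$ equals the minimum, over harnesses, of an explicit hindsight bound. The least within-group variance is itself the gain of an actual policy, so it never exceeds the optimality gap, however noisy the environment is. Harnesses that watch all group members cannot do better. A stratified rank harness also removes the coverage penalty from the leave-one-out gradient risk. These results describe the limits of sharing: reaching them requires information about values, which we show is unavoidable.

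## 1 INTRODUCTION

GRPO (Shao et al., 2024) and RLOO (Ahmadian et al., 2024) learn from reward differences within a group of rollouts. In a stochastic environment, part of each difference is luck. Anonymous (2026) studies the remedy of drawing an environmental input $C$ once per group. That paper computes the exact risk of the raw leave-one-out (raw-LOO) gradient for a given $C$. It shows that sharing can reduce reward variance and still increase this risk, because fewer independent environments are covered.

The environment does not determine $C$. Its law specifies what one rollout sees. It leaves open how the responses to *different* actions are coupled, and a harness settles this through choices such as replay keys. The underlying design question is therefore open. How much luck can the best harness cancel, and what is the variance that no harness can remove?

We answer both parts exactly, without Markov or monotonicity assumptions. The main structural fact concerns binary rewards. The randomness of any environment can be encoded by one uniform number, and that of any policy by another, so that success is monotone in both. Under this encoding, one group member beats another only if its policy draws amount to a strictly better deterministic policy.

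We make three contributions:

1. **The optimal harness.** We identify every possible law of $\mathbb E[R\mid C]$ and construct the extremal one (Theorem 1).
2. **Duality with policy improvement.** We prove the two-number representation and derive exact min–max identities for within-group variance, pass@$k$ and attainable improvement (Theorems 2 and 3).
3. **Gradient risk and training.** We bound the risk of every shared input from below and match the leading term when the score norm is constant. We also give one harness under which gradient noise vanishes with the optimality gap (Theorems 4 and 5).

## 2 Related Work

**Sharing in agent training.** Common random numbers entered policy search through PEGASUS (Ng & Jordan, 2000). Anonymous (2026) and Sakib (2026) give risk criteria and counterexamples for a fixed coupling. Gupta (2026) shows that sharing can reverse normalized updates. Buffalo et al. (2026) and Surio et al. (2026) design replay keys. Kim et al. (2026) observe that observationally equivalent noise models give different variances, and Lorberbom et al. (2021) learn such models within parametric families. We compute the optimum over all of them.

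**Optimal couplings.** For one decision, the quantile coupling is optimal (Whitt, 1976). Sequential optimality results for common random numbers use monotonicity and restricted classes of couplings (Glasserman & Yao, 1992; Sixta & Rosenthal, 2026). Our recursion alternates two known operations. One is the comonotone sum, which is extremal in convex order (Meilijson & Nádas, 1979). The other is the mixture step behind the dynamic decomposition of conditional value at risk (Pflug & Pichler, 2016; Chow et al., 2015).

**Luck, skill and duality.** Information relaxation makes hindsight bounds tight by adding reward penalties (Brown et al., 2010). Our duality leaves rewards unchanged and chooses the coupling. Monotone planar sets and their conjugate marginals appear in Lorentz (1949) and, for independent signals, in He et al. (2022). We show that every sequential interaction with a binary outcome has such a representation. Burch et al. (2018) subtract luck with control variates, and Pan & Schölkopf (2024) split returns into advantages and luck. Proposition 1 compares that subtraction with optimal sharing.

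## 3 Optimal Sharing: Reward Variance, Improvement and Gradient Risk

### 3.1 Setting

Fix a task. For a distribution of tasks, the constructions are applied to each task separately. Histories form a finite tree with three kinds of nodes:

- At a *decision node* $h$, the policy selects the child $ha$ with probability $\pi(a\mid h)$.
- At a *response node* $h$, the environment selects $ho$ with probability $p(o\mid h)>0$.
- A *leaf* $\tau$ carries a reward $R(\tau)\in[0,1]$.

Hidden state is integrated out, and grading counts as a response. Write $J(\pi)$ for the expected reward and $J^\star$ for its maximum over all policies. Let $p[h]$ be the product of the response probabilities on the path to $h$.

**Assumption 1** (Marginal-preserving shared input)**.** *A shared input is a random variable $C$ with response kernels $p_C(o\mid h)$ such that $\mathbb E\,p_C[h]=p[h]$ for every node $h$. Given $C$, group members act and receive responses independently.*

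The first condition says that every policy keeps its trajectory law. The assumption covers independent collection, full sharing and partial sharing, since inputs private to a member are absorbed into $p_C$. A harness may be designed for the current policy, but it is held fixed when gradients are taken.

Put $m_C=\mathbb E_\pi[R\mid C]$. The expected sample variance of the rewards within a group is

$$\sigma^2(C)=\mathbb E\operatorname{Var}(R\mid C)=\mathbb ER^2-\mathbb Em_C^2 .$$

We write $\sigma_*^2=\inf_C\sigma^2(C)$. The convex order $X\preceq Y$ means that $\mathbb Ef(X)\le\mathbb Ef(Y)$ for every convex $f$.

### 3.2 How much variation can the best harness remove?

Give each node a nonincreasing, right-continuous step function $q_h$ on $[0,1)$, its *luck profile*:

$$q_h=\begin{cases}R(h)&\text{at a leaf},\\ \sum_a\pi(a\mid h)\,q_{ha}&\text{at a decision node},\\ \operatorname{sort}\big((p(o\mid h),q_{ho})_o\big)&\text{at a response node}.\end{cases}\tag{1}$$

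To sort, cut each set $\{o\}\times[0,1)$ into intervals on which $q_{ho}$ is constant. Shrink each interval by the factor $p(o\mid h)$. Then lay all the pieces in $[0,1)$ in order of decreasing value.

Let $\varphi_h$ map each laid piece affinely back to its original. It sends a uniform variable to an independent pair $o\sim p(\cdot\mid h)$, $\ell'\sim\operatorname{Unif}[0,1)$, and

$$q_h(\ell)=q_{ho}(\ell')\qquad\text{whenever }(o,\ell')=\varphi_h(\ell).\tag{2}$$

The **rank harness** draws one uniform $L$ for the group. Each member keeps a rank $\ell$, initially $L$, where small ranks are lucky. Actions leave the rank unchanged. At a response node the harness computes $(o,\ell')=\varphi_h(\ell)$, returns $o$, and replaces the member's rank by $\ell'$. Write $q$ for the profile at the root.

**Theorem 1** (Optimal shared input)**.** *The rank harness satisfies Assumption 1, with $m_L=q(L)$. A distribution is the law of $m_C$ for some shared input if and only if it lies below $q(L)$ in convex order. In particular,*

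$$\sigma_*^2=\mathbb ER^2-\int_0^1q(\ell)^2\,d\ell .\tag{3}$$

*The same statements hold for any real payoff on the leaves.*

*Proof sketch.* At a response node, fixing the response in advance can only spread the conditional mean. At a decision node, the mean is most spread when all actions are lucky together. Both operations preserve convex order (Appendix A.1).

### 3.3 What remains is policy improvement

In this subsection $R\in\{0,1\}$. A graded reward can be reduced to this case by a final response that pays $1$ with probability $R$. This changes no policy's value.

**Theorem 2** (Two-number representation)**.** *There are deterministic policies $\pi_w$, $w\in[0,1)$, such that playing $\pi_W$ for a uniform $W$ is equivalent to playing $\pi$. Their values $z(w)=J(\pi_w)$ are nonincreasing. Under the rank harness with $L=\ell$, the reward of $\pi_w$ is*

$$\mathbf 1\{w<q(\ell)\}=\mathbf 1\{\ell<z(w)\}.\tag{4}$$

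*Proof sketch.* Run recursion (1) again with the roles of policy and environment exchanged. Averaging the heights of staircase sets is the same operation as sorting their widths, so both recursions describe one set (Appendix A.2).

For $k\ge1$, let $\Pi_k$ contain the policies that give every trajectory at most $k$ times its probability under $\pi$. Set $J_k=\max_{\pi'\in\Pi_k}J(\pi')$. For integer $k$, let

$$\operatorname{pass}_k(C)=\mathbb E\big[1-(1-m_C)^k\big]$$

be the chance that some member of a shared group of size $k$ succeeds. Let $\pi^{(k)}$ play $\pi_w$ with $w$ the minimum of $k$ independent uniforms. This is an ordinary single-attempt policy, and it never sees $C$.

**Theorem 3** (Sharing–improvement duality)**.** *For every policy and environment, and every real $k\ge1$,*

$$\max_{\pi'\in\Pi_k}J(\pi')=\min_C\ \mathbb E\min\{1,k\,m_C\}.\tag{5}$$

*For integer $k$,*

$$\min_C\ \operatorname{pass}_k(C)=J(\pi^{(k)})\in\big[(1-1/e)J_k,\ J_k\big].\tag{6}$$

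*With $\Delta=J_2-J(\pi)$,*

$$\sigma_*^2=J(\pi^{(2)})-J(\pi)\in[\Delta/2,\ \Delta].\tag{7}$$

*The rank harness attains all these minima simultaneously.*

Pass@$k$ is often read as the performance that training could extract from a policy (Yue et al., 2025). In a stochastic environment it also counts selected luck. Equation (6) shows that the right harness removes all of this excess. Equation (7) gives $\sigma_*^2\le J^\star-J(\pi)$ at every horizon.

One might hope to do better by going beyond shared inputs. An *interactive harness* sees the actions of all $G$ members and generates their responses jointly, in any order. We require only that, for every tuple of deterministic policies, each member's trajectory has the correct law.

**Corollary 1** (Interaction does not help)**.** *Let $G\ge2$ members follow $\pi$ independently. Among all interactive harnesses, the rank harness maximizes the number of successes in convex order. It therefore minimizes both the expected within-group sample variance and the probability of unequal rewards.*

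The optimum can also be bounded through advantages. Let $V$ be the value function of $\pi$. Let $\mathcal A$ be the sum of $V(ha)-V(h)$ over the decisions of a rollout.

**Proposition 1** (Square-root law)**.** *At every horizon,*

$$\tfrac1{16}\big(\mathbb E|\mathcal A|^{1/2}\big)^2\le\sigma_*^2\le\mathbb E|\mathcal A|.\tag{8}$$

An ideal control variate subtracts the value changes at responses and leaves variance $\mathbb E\mathcal A^2$. When $|\mathcal A|$ has a single typical scale, optimal sharing leaves about the square root of that amount.

### 3.4 When optimal sharing helps gradients

Let $s=\sum_t\nabla_\theta\log\pi_\theta(a_t\mid h_{t-1})$ be the complete score of a differentiable policy with fixed support. Put $g=\nabla J$ and $g_C=\mathbb E[sR\mid C]$. Raw LOO averages $s_i(R_i-\bar R_{-i})$ over $P$ groups of size $G\ge2$, with $N=PG$. For independent groups, Theorem 2 of Anonymous (2026) gives its mean squared error:

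$$N\mathcal R_C=G\beta_C+v_C+\frac{u_C}{G-1},\tag{9}$$

where

$$\begin{aligned}\beta_C&=\mathbb E\|g_C\|^2-\|g\|^2,\\ v_C&=\mathbb E\big[\|s\|^2(R-m_C)^2\big]-\mathbb E\|g_C\|^2,\\ u_C&=\mathbb E\big[\mathbb E(\|s\|^2\mid C)\operatorname{Var}(R\mid C)\big]+\mathbb E\|g_C\|^2 .\end{aligned}$$

The term $G\beta_C$ is the coverage penalty. Because all shareable luck lies on one monotone coordinate, this penalty can be stratified away.

The **stratified rank design** splits $[0,1)$ into $P$ equal intervals and assigns them to the groups in random order. Each member draws its initial rank independently and uniformly from its group's interval. Marginals and the estimator are unchanged.

**Theorem 4** (Gradient risk)**.** *Let $R\in[0,1]$ and $b\le\|s\|\le B$, where $b\ge0$.*

*(a) Every shared input satisfies*

$$N\mathcal R_C\ge\frac G{G-1}\,b^2\sigma_*^2-\|g\|^2 .$$

*(b) The stratified rank design is unbiased and satisfies*

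$$N\mathcal R_{\rm strat}\le\frac G{G-1}\,B^2\Big(\sigma_*^2+\frac1{4P}\Big).$$

*If $b=B$, its risk is at most that of independent collection for every $G$ and $P$.*

*(c) Let $R$ be binary and the scores arbitrary. Build the rank harness for the payoff $f=\|s\|^2(2R-1)$, with root profile $q^f$. Average $s(R-\mathbf 1\{q^f(L)>0\})$ over $N$ independent rollouts. This estimator is unbiased, and its risk satisfies*

$$N\mathcal R_{\rm bit}+\|g\|^2\le2\big(N\mathcal R_C+\|g\|^2\big)\qquad\text{for every }C\text{ and }G.$$

For binary rewards, $g=\mathbb E[s(R-q(L))]$ gives $\|g\|\le2B\sigma_*^2$. With constant score norm, (a) and (b) therefore agree in the leading constant when $1/P\ll\sigma_*^2\ll1$. Part (c) covers every score geometry, at the price of a factor two and a different baseline.

## 4 From the Optimum to Critics and Training

### 4.1 Approximate profiles preserve marginals

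Recursion (1) is a Bellman equation for distributions, and it can be solved approximately. Let $\hat q_h$ be nonincreasing step functions with values in $[0,1]$ that equal $R$ at the leaves. Write $(T\hat q)_h$ for the right side of (1) evaluated at $\hat q$. Build the maps $\varphi_h$ by sorting these profiles.

**Proposition 2** (Stability)**.** *The resulting shared input $\hat C$ satisfies Assumption 1 exactly, and*

$$\sigma^2(\hat C)\le\sigma_*^2+2\,\mathbb E_\pi\sum_{h\in\tau}\|\hat q_h-(T\hat q)_h\|_{L^1}.\tag{10}$$

Critic error thus costs variance but introduces no bias. If the policy, responses and reward are Markov in a finite state, the profiles depend only on depth and state. Averaging each backup over $n$ equal intervals gives excess variance at most $2d/n$ in a tree of depth $d$. An $\varepsilon$-optimal harness is then computable with polynomially many arithmetic operations.

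### 4.2 One harness for an entire training run

The rank harness depends on $\pi$. Its bound by the optimality gap can be met by a single harness for all policies.

**Theorem 5** (Noise vanishes with the optimality gap)**.** *Every environment with binary rewards has a shared input $L\sim\operatorname{Unif}[0,1)$ under which every policy satisfies $R\le\mathbf 1\{L<J^\star\}$. Under this harness:*

*(a) Every policy has $\sigma^2(L)\le J^\star-J(\pi)$. If $\|s\|\le B$, the raw-LOO gradient $Y$ of one group of any size has $\mathbb E\|Y\|^2\le2B^2(J^\star-J(\pi))$.*

*(b) For every strictly increasing $F$, the policies maximizing $\mathbb EF(m_L)$ are exactly those with value $J^\star$.*

*(c) Suppose $J(\theta)$ is $\Lambda$-smooth, $\|s\|\le B$, and $\|\nabla J\|\ge\mu(J^\star-J)$ for all $\theta$. Gradient ascent with one shared pair per update and step size $\mu^2\varepsilon/(2\Lambda B^2)$ has expected gap at most $\varepsilon$ at some iteration $t\le\lceil4\Lambda B^2/(\mu^4\varepsilon^2)\rceil$.*

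Group normalization with binary rewards leads to objectives of the form in (b) (Davis & Recht, 2025). Under this harness it cannot change the set of optimal policies. The rate in (c) compares with $\tilde O(\varepsilon^{-3})$ for vanilla policy gradient under the same domination condition (Yuan et al., 2022). The construction uses optimal values, so it shows what a coupling can achieve and does not supply a learning algorithm.

## 5 Exact Examples

### 5.1 The harmful-sharing counterexample

Anonymous (2026) takes a fair action sign $A$, score $s=A$, a fair environment sign $C$, and $R=\frac12+0.1C+0.2AC$. The rank harness shares a sign $C'$ and responds with $C=AC'$. The law of $(A,C,R)$ is unchanged, and $R=\frac12+0.2C'+0.1AC'$. Here $(\beta,v,u)=(0.01,0,0.02)$.

Table 1: Four designs for the same environment, at $G=2$.

| Design | Within-group variance | $N\times$ gradient risk |
|---|---|---|
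| Independent | 0.05 | 0.10 |
| Share $C$ | 0.04 | 0.16 |
| Rank harness | 0.01 | 0.04 |
| Stratified rank, $P$ even | 0.01 | 0.02 |

### 5.2 Two nearly equal actions

Let $\pi$ choose uniformly between actions that succeed with probabilities $\frac12\pm\delta$. Independent pass@$k$ tends to $1$, although $J^\star=\frac12+\delta$.

The profile $q$ takes the values $1,\frac12,0$ on intervals of lengths $\frac12-\delta,\ 2\delta,\ \frac12-\delta$. Shared pass@$k$ therefore tends to $J^\star$, and $\sigma_*^2=\delta/2$. Independent collection leaves variance $1/4$, and the ideal control variate leaves $\delta^2$.

### 5.3 Keys alone can miss almost all shareable luck

Let the first action choose $T$ uniformly from $\{1,\dots,H\}$. At step $T$, a query specific to $T$ returns a fair sign $O$. All other steps are forced. For a fixed sign vector $e$, set $R=\mathbf 1\{O=e_T\}$.

**Proposition 3.** *Here the rank harness removes all reward variance. A harness that assigns independent noise to distinct steps, or to distinct queries, removes at most a fraction $1/H$. Every shared input chosen without knowledge of $e$ removes at most a fraction $1/H$ for some $e$.*

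*Proof.* Every action has profile $\mathbf 1\{\ell<1/2\}$, so $\sigma_*^2=0$. For any $C$, put $y_t=\mathbb E[O\mid C,T=t]\in[-1,1]$. Then $\mathbb Ey_t=0$ and $m_C=\frac12+\frac1{2H}\sum_te_ty_t$.

If the $y_t$ are independent, then $\operatorname{Var}m_C\le1/(4H)$, while $\operatorname{Var}R=1/4$. For arbitrary $y_t$, the same bound holds on average over a uniform $e$, because the cross terms vanish. ∎

## 6 Conclusion

One shared number attains the least possible within-group reward variance in every finite environment. For binary rewards, the variance that remains is an attainable policy improvement. Any harness thus gives an upper bound on improvement within $\Pi_k$, and any better policy in $\Pi_2$ gives a lower bound on the variance of all harnesses. The optimal harness needs response probabilities and value information, and we have not tested learned versions. Exact minimization of raw-LOO risk for arbitrary scores remains open.

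## A PROOFS

We use two classical facts about bounded random variables (Shaked & Shanthikumar, 2007, §3.A).

- **Quantile criterion.** Let $K_t(X)=\max\{\mathbb E[X\xi]:0\le\xi\le1,\ \mathbb E\xi=t\}$. This equals the integral over $[0,t]$ of the decreasing quantile function of $X$. Then $X\preceq Y$ if and only if the means agree and $K_t(X)\le K_t(Y)$ for all $t\in[0,1]$.
- **Strassen's theorem.** $X\preceq Y$ if and only if the two can be coupled so that $\mathbb E[Y\mid X]=X$.

The first fact gives the standard comonotone bound.

**Lemma 1.** *Let $L$ be uniform, let $f_i$ be nonincreasing, and let $c_i\ge0$. If $X_i\preceq f_i(L)$ for each $i$, then $\sum_ic_iX_i\preceq\sum_ic_if_i(L)$, whatever the joint law of the $X_i$.*

*Proof.* The means agree. The functional $K_t$ is sublinear and $\sum_ic_if_i$ is nonincreasing, so

$$K_t\Big(\sum_ic_iX_i\Big)\le\sum_ic_iK_t(X_i)\le\int_0^t\sum_ic_if_i=K_t\Big(\sum_ic_if_i(L)\Big).\qquad∎$$

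### A.1 The optimal shared input (Theorem 1)

**Marginals.** Fix a node $h$ and feed the actions on its path to the rank harness. Let $E_h$ be the event that the harness returns the responses on that path. We claim that $\Pr(E_h)=p[h]$ and that the current rank is uniform given $E_h$.

This holds at the root, and an action changes neither the event nor the rank. At a response node, $\varphi_h$ turns a uniform rank into a response with law $p(\cdot\mid h)$ and an independent uniform rank. The claim follows by induction. Since $p_L[h]=\mathbf 1_{E_h}$, Assumption 1 holds.

**Conditional mean.** A member at $h$ with rank $\ell$ has expected reward $q_h(\ell)$. This follows by backward induction, using (1) at decisions and (2) at responses. Hence $m_L=q(L)$.

**Maximality.** We show by backward induction that every shared input for the subtree at $h$ has conditional value $m_C(h)\preceq q_h(L)$. At a leaf both sides equal $R(h)$.

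At a decision node, $C$ is a shared input for each child subtree, and $m_C(h)=\sum_a\pi(a\mid h)m_C(ha)$. Lemma 1 and the induction hypothesis give the claim.

At a response node, let $\mathbb E^o$ reweight the law of $C$ by $p_C(o\mid h)/p(o\mid h)$. By Assumption 1, this is a probability law, and under it $C$ is a shared input for the subtree at $ho$. For convex $f$, Jensen's inequality and the induction hypothesis give

$$\mathbb Ef(m_C(h))\le\sum_op(o\mid h)\,\mathbb E^of(m_C(ho))\le\sum_op(o\mid h)\int_0^1f(q_{ho})=\int_0^1f(q_h).$$

Taking $f(x)=x^2$ at the root proves (3).

**Attainability.** Suppose $M\preceq q(L)$. By Strassen's theorem, couple $M$ and $L$ so that $\mathbb E[q(L)\mid M]=M$. Share only $M$, and let each member draw its initial rank independently from the law of $L$ given $M$. This is a shared input with conditional mean $M$. ∎

### A.2 The two-number representation (Theorem 2 and Corollary 1)

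Define $z_h$ by exchanging the two operations in (1). Thus $z_h=R(h)$ at leaves and $z_h=\sum_op(o\mid h)z_{ho}$ at response nodes. At decision nodes, $z_h$ sorts the $z_{ha}$ with weights $\pi(a\mid h)$. Let $\psi_h$ be the corresponding maps, so that $z_h(w)=z_{ha}(w')$ when $(a,w')=\psi_h(w)$.

The policy $\pi_w$ keeps a private rank, initially $w$. At a decision it applies $\psi_h$, plays $a$, and adopts the rank $w'$. The marginal argument of Appendix A.1 applies with the roles exchanged. If the initial rank is uniform, the current rank is uniform given the history, so each action has law $\pi(\cdot\mid h)$. This holds whenever responses depend on $W$ only through the actions taken.

Let $R_h(\ell,w)$ be the reward obtained from $h$ with ranks $\ell$ and $w$. We prove by backward induction that, for all $\ell,w\in[0,1)$,

$$R_h(\ell,w)=\mathbf 1\{w<q_h(\ell)\}=\mathbf 1\{\ell<z_h(w)\}.$$

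At a leaf this holds because $R(h)\in\{0,1\}$.

At a response node, write $(o,\ell')=\varphi_h(\ell)$. Then

$$R_h(\ell,w)=R_{ho}(\ell',w)=\mathbf 1\{w<q_{ho}(\ell')\}=\mathbf 1\{w<q_h(\ell)\}.$$

Since $q_h$ is a nonincreasing right-continuous step function, $\{\ell:q_h(\ell)>w\}$ is an interval $[0,y)$. Its length is

$$y=\sum_op(o\mid h)\operatorname{Leb}\{q_{ho}>w\}=\sum_op(o\mid h)z_{ho}(w)=z_h(w),$$

where the middle step uses the induction hypothesis. This gives the second equality.

At a decision node, the same argument applies with $(\ell,q,p,\varphi)$ and $(w,z,\pi,\psi)$ exchanged. This proves (4) with $z$ the root function. The rank harness preserves the law of every policy, so integrating (4) over $\ell$ gives $J(\pi_w)=z(w)$. ∎

**Proof of Corollary 1.** Let member $i$ play $\pi_{W_i}$, with independent uniform $W_i$. The harness sees only actions, so this leaves the joint law of the trajectories unchanged.

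Given all the $W_i$, marginal preservation makes $R_i$ Bernoulli with mean $z(W_i)$. Lemma 1 then gives

$$\sum_iR_i\preceq\sum_i\mathbf 1\{L<z(W_i)\}$$

conditionally, and hence unconditionally. By (4), the right side is the success count under the rank harness.

With $n$ successes, the sample variance is $n(G-n)/(G(G-1))$, and the indicator of unequal rewards is $\min\{1,n,G-n\}$. Both are concave in $n$. ∎

### A.3 Duality (Theorem 3)

**Upper bound on improvement.** Let $\pi'[\tau]$ denote the product of the action probabilities along $\tau$. Since $p[\tau]>0$, membership in $\Pi_k$ means that $\pi'[\tau]\le k\,\pi[\tau]$ for every leaf. For any $C$,

$$\mathbb E_{\pi'}[R\mid C]=\sum_\tau\pi'[\tau]\,p_C[\tau]\,R(\tau)\le\min\{1,k\,m_C\}.$$

Taking expectations gives $J_k\le\mathbb E\min\{1,km_C\}$.

**Attainment.** Draw $w$ from a density $\rho\le k$ and play $\pi_w$. This mixture is equivalent to a history-dependent policy, obtained by conditioning each action on the history (Kuhn, 1953). The uniform mixture is $\pi$, so this policy lies in $\Pi_k$. By (4), its value is

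$$\int_0^1\int_0^{q(\ell)}\rho(w)\,dw\,d\ell .$$

The choice $\rho=k\mathbf 1_{[0,1/k)}$ gives $\int\min\{1,kq\}$, which proves (5).

The choice $\rho(w)=k(1-w)^{k-1}$ gives $J(\pi^{(k)})=\operatorname{pass}_k(L)\le J_k$. The function $1-(1-m)^k$ is concave, so Theorem 1 shows that $L$ minimizes $\operatorname{pass}_k$. Also,

$$1-(1-m)^k\ge1-e^{-km}\ge(1-1/e)\min\{1,km\}.$$

This proves (6).

Finally, $\sigma_*^2=\int q(1-q)=\operatorname{pass}_2(L)-J(\pi)$, and (5) gives $\Delta=\int\min\{q,1-q\}$. The product $q(1-q)$ lies between $\frac12\min\{q,1-q\}$ and $\min\{q,1-q\}$. This proves (7). ∎

### A.4 The square-root law (Proposition 1)

The increments of $V$ at response nodes have mean zero under every policy. Telescoping therefore gives $J(\pi')-J(\pi)=\mathbb E_{\pi'}\mathcal A$, and in particular $\mathbb E_\pi\mathcal A=0$. Take an optimal $\pi'\in\Pi_2$, with likelihood ratio $r\in[0,2]$. Then

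$$\sigma_*^2\le\Delta=\mathbb E[(r-1)\mathcal A]\le\mathbb E|\mathcal A|.$$

For the lower bound, run the rank harness and set $I=\mathbf 1\{q(L)>1/2\}$. Let $h_j$ be the node reached after $j$ edges, held fixed after termination. Define $M_j=\Pr(I=1\mid h_j)$. An action is independent of $L$ given the history, so $M_j$ does not change at decisions.

The process $X_j=V(h_j)-M_j$ is a martingale. Since $R$ is binary and determined by the leaf,

$$\sup_j\mathbb E|X_j|=\mathbb E|R-M_{\rm end}|=\Pr(R\ne I)=\int\min\{q,1-q\}=\Delta .$$

The variable $\mathcal A$ is the sum of the increments of $X$ at decisions. It is thus a transform of $X$ by predictable multipliers in $\{0,1\}$.

Burkholder (1979) proves that a transform $X'$ of a real martingale by predictable multipliers in $[-1,1]$ satisfies $\lambda\Pr(\sup_j|X'_j|\ge\lambda)\le2\sup_j\mathbb E|X_j|$. Hence

$$\mathbb E|\mathcal A|^{1/2}\le\int_0^\infty\min\{1,2\Delta/x^2\}\,dx=2\sqrt{2\Delta}.$$

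Combining this with $\Delta\le2\sigma_*^2$ proves (8). ∎

### A.5 Gradient risk (Theorem 4)

**Part (a).** Since $\beta_C\ge0$, equation (9) gives

$$N\mathcal R_C+\|g\|^2\ge\mathbb E\big[\|s\|^2(R-m_C)^2\big]+\frac{u_C}{G-1}.\tag{11}$$

Both the first term and $u_C$ are at least $b^2\sigma^2(C)\ge b^2\sigma_*^2$.

**Part (b).** Let $C$ be the index of the interval containing $L$. Each interval is used once, so the average of the conditional group means $g_C$ is exactly $g$. Given the assignment, the groups are independent. Each group is an independent collection from the fixed environment $p_C$, so (9) applies to it with $\beta=0$. Adding the group variances gives

$$N\mathcal R_{\rm strat}=v_C+\frac{u_C}{G-1}\le\frac G{G-1}B^2\sigma^2(C)-\frac{G-2}{G-1}\mathbb E\|g_C\|^2 .\tag{12}$$

Let $r_j$ be the oscillation of $q$ on interval $j$. Monotonicity gives $\sum_jr_j\le1$. Therefore

$$\sigma^2(C)=\sigma_*^2+\mathbb E\operatorname{Var}(q(L)\mid C)\le\sigma_*^2+\frac1P\sum_j\frac{r_j^2}4\le\sigma_*^2+\frac1{4P}.$$

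If $b=B$, then (12) is an equality. Independent collection has the same formula with $C$ constant. The comparison follows from $\sigma^2(C)\le\operatorname{Var}R$ and $\mathbb E\|g_C\|^2\ge\|g\|^2$.

**Part (c).** The estimator is unbiased because $\mathbb E[s\mid L]=0$. For a bit $I$, we have $\|s\|^2(R-I)^2=\|s\|^2R-If$. Apply Theorem 1 to the payoff $f$ and the convex function $x_+$. For every $C$,

$$N\mathcal R_{\rm bit}+\|g\|^2=\mathbb E[\|s\|^2R]-\int(q^f)_+\le\mathbb E[\|s\|^2R]-\mathbb E\big(\mathbb E[f\mid C]\big)_+ .$$

The right side equals $\mathbb E\min\{\alpha_C,\gamma_C\}$, where $\alpha_C=\mathbb E[\|s\|^2R\mid C]$ and $\gamma_C=\mathbb E[\|s\|^2(1-R)\mid C]$. On the other hand,

$$\mathbb E\big[\|s\|^2(R-m_C)^2\mid C\big]=\alpha_C(1-m_C)^2+\gamma_Cm_C^2\ge\tfrac12\min\{\alpha_C,\gamma_C\}.$$

Inequality (11) completes the proof. ∎

### A.6 Approximate profiles (Proposition 2)

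The marginal argument in Appendix A.1 uses only the law of $\varphi_h(L)$. It therefore applies to any sorted profiles.

Let $\hat m_h(\ell)$ be the true expected reward from $(h,\ell)$ under the approximate harness. Put $\epsilon_h=\|\hat q_h-(T\hat q)_h\|_1$. Both choices $x=\hat m$ and $x=q$ satisfy

$$\|x_h-\hat q_h\|_1\le\epsilon_h+\sum_{h'}\Pr(h'\mid h)\,\|x_{h'}-\hat q_{h'}\|_1,$$

where $h'$ ranges over the children of $h$. At decisions this is the triangle inequality. At responses it holds for $\hat m$ because $\hat m_h$ and $(T\hat q)_h$ are obtained through the same measure-preserving map. It holds for $q$ because decreasing rearrangement is an $L^1$ contraction.

Unrolling both inequalities gives $\|\hat m-q\|_1\le2\,\mathbb E_\pi\sum_{h\in\tau}\epsilon_h$ at the root. The two functions have the same integral and take values in $[0,1]$. Thus

$$\sigma^2(\hat C)-\sigma_*^2=\int(q-\hat m)(q+\hat m-1)\le\|q-\hat m\|_1,$$

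which proves (10). Averaging a monotone $[0,1]$-valued function over $n$ equal intervals changes it by at most $1/n$ in $L^1$. This gives the bound $2d/n$. ∎

### A.7 A policy-independent harness (Theorem 5)

Let $V^\star$ be the optimal value function. Build the harness from the profiles $\hat q_h(\ell)=\mathbf 1\{\ell<V^\star(h)\}$. It satisfies Assumption 1 by Proposition 2.

At a response node, $V^\star(h)=\sum_op(o\mid h)V^\star(ho)$, so sorting the children gives exactly $\hat q_h$. The indicator $\mathbf 1\{\ell<V^\star(h)\}$ is therefore unchanged by a response. It cannot increase at a decision, because $V^\star(ha)\le V^\star(h)$. It equals $\mathbf 1\{L<J^\star\}$ at the root and $R$ at the leaf. This proves the pathwise inequality.

**Part (a).** The conditional mean $m_L$ vanishes on $\{L\ge J^\star\}$. Hence

$$\sigma^2(L)=\mathbb E[m_L(1-m_L)]\le\mathbb E\big[\mathbf 1\{L<J^\star\}(1-m_L)\big]=J^\star-J(\pi).$$

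The group gradient $Y$ is the average over pairs of $\frac12(s_i-s_j)(R_i-R_j)$. Jensen's inequality gives $\mathbb E\|Y\|^2\le B^2\Pr(R_1\ne R_2)=2B^2\sigma^2(L)$.

**Part (b).** Every policy has $m_L\le\mathbf 1\{L<J^\star\}$. Equality holds almost surely exactly when its value is $J^\star$. The claim follows because $F$ is strictly increasing.

**Part (c).** Let $\eta$ be the step size and $x_t=\mathbb E[J^\star-J(\theta_t)]$. Smoothness, unbiasedness, part (a) and Jensen's inequality give

$$x_{t+1}\le x_t-\eta\mu^2x_t^2+\Lambda\eta^2B^2x_t=x_t-\eta\mu^2x_t\big(x_t-\varepsilon/2\big).$$

While $x_t$ and $x_{t+1}$ exceed $\varepsilon$, we have $x_{t+1}\le x_t-\eta\mu^2x_t^2/2$. Thus $1/x_t$ increases by at least $\eta\mu^2/2$ per update. Some $t\le\lceil2/(\eta\mu^2\varepsilon)\rceil$ must therefore have $x_t\le\varepsilon$. Substituting $\eta$ gives the stated bound. ∎
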